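# EXACT VECTORIZATION OF SET RELATIONS AND COMPLEX SINGULARITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a set relation is a finite-dimensional vector order. Consider the sets $\{p\ge0\}\subseteq\mathbb R^m$, $m\ge2$, where $p$ is a polynomial of degree $d$ with negative definite leading form and a nonempty, smooth real zero set. Ordered by inclusion, they admit a $C^\infty$ order embedding into a finite-dimensional ordered vector space near $p_0$ if and only if the *complex* projective hypersurface of $p_0$ is nonsingular. A single embedding serves any compact family of such nonsingular polynomials.

The same construction embeds the lower and upper set relations on every compact family of nondegenerate ellipsoids, for any pointed solid polyhedral cone. It also embeds the upper relation on compact families of generic algebraic Pareto fronts. For $C^\infty$ convex bodies, no embedding need exist.

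*Key words and phrases.* Set relations, set optimization, vectorization, scalarization, real algebraic hypersurface.

## 1. Introduction

Set optimization compares the values of a set-valued map by means of set relations [12]. Hamel and Löhne [10] proved minimal element theorems and Ekeland's principle for the two main relations. Their tool was a class of monotone functionals on $2^Y$, and the corresponding theorems of vector optimization came out as special cases. This raises the converse question: when is a set relation just a vector order in finitely many coordinates?

For convex values, support functions give a reduction to an infinite-dimensional vector problem; see Jahn [11]. Eichfelder and Gerlach [3] set out to separate the problems that have a finite-dimensional reduction from those that do not. They obtained reductions for boxes, balls and translates of a fixed set. The schemes in [4], [5] approximate the solution set of a given problem, and in certain cases recover it, using slack variables or discretized support functions.

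We ask for an exact representation of the relation itself, without additional variables. To our knowledge this has been open even for ellipsoids. Their support functions span an infinite-dimensional space, and the S-lemma [13] describes their inclusion only with a multiplier that depends on the pair.

First, we prove that the inclusion order on every compact, effectively parametrized family of domains with nonsingular algebraic boundaries is a finite-dimensional cone order (Theorem 5.1). The sets may be nonconvex or disconnected. Nonsingularity is meant over $\mathbb C$.

Secondly, we show that the complex condition is the right one. For the domains of a given degree, it is necessary and sufficient for the local existence of a $C^\infty$ embedding (Theorem 5.4). Thus singular points that are invisible in $\mathbb R^m$ decide whether a real optimization problem can be smoothly vectorized.

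Finally, we treat the relations of [10] for ellipsoids under polyhedral cones and for algebraic Pareto fronts. For ellipsoids, the scalarizations of [10] are preserved up to a constant factor.

The dimension and the cone depend on the compact family, and we give no bound for the dimension. The necessity result concerns $C^\infty$ maps; we do not know whether it holds for less regular ones. Our construction approximates supporting functionals by elements of a finite-dimensional space. In this it resembles the Finsler embedding theorem of Burago and Ivanov [2], although no result of that paper is used.

Section 2 introduces the relations and the families of sets, and Section 3 collects tools. In Section 4 we construct the scalarizing functionals. Section 5 contains the main results, and Section 6 their consequences and a counterexample.

## 2. Ordering Relations and Vectorizations

**Definition 2.1.** Let $K\subseteq\mathbb R^m$ be a convex cone containing $0$. For $V_1,V_2\subseteq\mathbb R^m$ put
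$$V_1\preccurlyeq V_2\iff V_2\subseteq V_1+K,\qquad V_1\curlyeqprec V_2\iff V_1\subseteq V_2-K.$$

We mostly work with $\curlyeqprec$, since
$$V_1\preccurlyeq V_2\iff -V_2\curlyeqprec -V_1.\tag{1}$$
Inclusion is the relation $\curlyeqprec$ for $K=\{0\}$. It is also the relation $\curlyeqprec$ for $K=\mathbb R^{m+1}_+$ between subsets of the hyperplane $\{\sum y_i=0\}$.

**Definition 2.2.** A *vectorization* of a relation $\preceq$ on a family $(V_x)_{x\in X}$ is a map $f:X\to\mathbb R^N$ together with a convex cone $C\subseteq\mathbb R^N$ such that
$$V_x\preceq V_{x'}\iff f(x)\le_C f(x')\qquad(x,x'\in X).$$
Here $v\le_Cv'$ means $v'-v\in C$. The vectorization is *smooth* if $X\subseteq\mathbb R^n$ and $f$ is $C^\infty$ on a neighborhood of $X$.

Given a vectorization, every set optimization problem with values in the family has the same minimal solutions as the associated vector problem, whatever its feasible set.

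We also compare the relations quantitatively. For closed $K$, a fixed $k^0\in\operatorname{int}K$ and nonempty compact sets, let
$$z_K(V_1,V_2):=\inf\{t\in\mathbb R: V_1\curlyeqprec V_2+tk^0\}.$$
Up to signs and (1), these are the functionals $z^l,z^u$ of [10] with a variable reference set. For vectors and a cone $C$ with $c^0\in\operatorname{int}C$, the same formula defines $z_C$, the functional of [7].

For inclusion we use the signed distance and the signed excess,
$$\operatorname{sd}_V(y):=\operatorname{dist}(y,\mathbb R^m\setminus V)-\operatorname{dist}(y,V),\qquad e(V_1,V_2):=\max_{y\in V_1}\bigl(-\operatorname{sd}_{V_2}(y)\bigr).$$
Thus $e\le0$ means $V_1\subseteq V_2$, and $e<0$ means $V_1\subseteq\operatorname{int}V_2$.

For two real functions we write $a\approx b$ if there is $\kappa\ge1$ such that $a$ always lies between $b/\kappa$ and $\kappa b$. Then $a$ and $b$ have the same sign. The relation $\approx$ is preserved by taking maxima.

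**Definition 2.3.** Let $\Omega\subseteq\mathbb R^n$ be open and $X\subseteq\Omega$ compact. Let $r:\Omega\times\mathbb R^m\to\mathbb R$ be continuous and $D(x):=\{y:r(x,y)\ge0\}$. We call $(D(x))_{x\in X}$ a *nonsingular algebraic family* if the following hold.

* **(A1)** The sets $D(x)$, $x\in\Omega$, are nonempty and locally uniformly bounded. Near its zero set, $r$ is $C^\infty$ and $\nabla_yr\ne0$.
* **(A2)** There are $P\in\mathbb R[x,y]$ and $\Delta\in\mathbb R[x]$ such that $P$ vanishes on $\{r=0\}$, $\Delta$ has no zero in $\Omega$, and $\Delta(x)=0$ for every complex solution $(x,y)$ of $P=0$, $\nabla_yP=0$.
* **(A3)** The map $x\mapsto D(x)$ is injective on $X$. The set $X$ lies in a smooth submanifold $\Sigma$ of $\Omega$ such that, for $x\in X$ and $0\ne\xi\in T_x\Sigma$, the derivative $\partial_\xi P(x,\cdot)$ does not vanish identically on $\partial D(x)$.

Condition (A3) says that no parameter is redundant, even infinitesimally.

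**Definition 2.4.** Let $\mathcal P_d$ be the space of real polynomials of degree at most $d$ on $\mathbb R^m$, $d\ge2$. We call $p\in\mathcal P_d$ *nonsingular* if its homogenization to degree $d$ has no critical point in $\mathbb C^{m+1}\setminus\{0\}$, and *singular* otherwise.

For even $d$, let $\mathcal P_d^0$ be the open set of those $p$ whose part of degree $d$ is negative definite, whose real zero set is nonempty, and whose gradient vanishes at no real zero. For such $p$ put $D(p):=\{p\ge0\}$.

## 3. Basic Tools

### 3.1. The signed distance

Let a nonsingular algebraic family be given. We replace $\Omega$ by a neighborhood of $X$ with compact closure in $\Omega$. We write $\operatorname{sd}(x,y):=\operatorname{sd}_{D(x)}(y)$ and $e(x,x'):=e(D(x),D(x'))$.

Let $\nu(x,z)$ be the inner unit normal at $z\in\partial D(x)$. The map $(x,z,t)\mapsto(x,z+t\nu(x,z))$ is a local diffeomorphism along $t=0$. By compactness, for some $\delta>0$ it is a diffeomorphism onto its image on $|t|<3\delta$. Nearest boundary points are reached along normals. Hence $\operatorname{sd}(x,z+t\nu)=t$ for these $t$, and $\operatorname{sd}$ is smooth with $|\nabla_y\operatorname{sd}|=1$ wherever $|\operatorname{sd}|<3\delta$ (compare [8, Lemma 14.16]).

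Choose an odd smooth function $\chi$ with $0\le\chi'\le1$ that equals $t$ on $[-\delta,\delta]$ and is constant on $[2\delta,\infty)$. Then
$$g(x,y):=\chi(\operatorname{sd}(x,y))$$
is smooth on $\Omega\times\mathbb R^m$ and $1$-Lipschitz in $y$. It is constant for $y$ outside a closed ball $B$ containing all $D(x)$. Moreover, $D(x)=\{g(x,\cdot)\ge0\}$. Put
$$\eta(x,x'):=\max_y\bigl(g(x,y)-g(x',y)\bigr)\ge0.$$

**Lemma 3.1.** *We have $\eta\le4\max\{e,0\}$.*

*Proof.* If $e\le0$, then $\operatorname{sd}(x,\cdot)\le\operatorname{sd}(x',\cdot)$, so $\eta=0$. If $e\ge\delta$, use $|g|\le2\delta$.

Let $0<e<\delta$, fix $y$, and put $t:=\operatorname{sd}(x',y)$. If $t\ge2\delta$, then $g(x',y)$ is the largest value of $g$. If $t<-e$, the triangle inequality gives $\operatorname{sd}(x,y)\le t+e$. Otherwise write $y=z+t\nu(x',z)$. For $e<e'<3\delta$, the point $z-e'\nu(x',z)$ has distance $e'$ from $D(x')$, so it is not in $D(x)$. Again $\operatorname{sd}(x,y)\le t+e$. Hence $\eta\le e$. ∎

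**Lemma 3.2.** *There are a smooth function $\tau\le-1$ on $\Omega$ and a constant $L$ such that*
$$\tau(x')-\tau(x)\ge|x-x'|-L\,\eta(x,x')\qquad(x,x'\in X).\tag{2}$$

*Proof.* We claim that $\int_B|g(x',y)-g(x,y)|\,dy\ge c|x-x'|$ on $X\times X$ for some $c>0$. Otherwise the ratio of the two quantities tends to zero along convergent sequences $x_k\ne x_k'$. By injectivity, they have the same limit $x$. Along a subsequence, $(x_k'-x_k)/|x_k'-x_k|\to\xi\in T_x\Sigma$, and $\partial_\xi g(x,\cdot)=0$.

Since $P$ vanishes on the regular zero set of $g$, we have $P=\mu g$ with $\mu$ smooth. Thus $\partial_\xi P=0$ on $\partial D(x)$, contrary to (A3). This proves the claim.

Now $|g(x',y)-g(x,y)|\le g(x',y)-g(x,y)+2\eta$. So we may take $\tau(x):=c^{-1}\int_Bg(x,y)\,dy$ minus a large constant. ∎

### 3.2. Two facts from analysis

**(G)** If $\varphi\ge0$ on $\mathbb R^m$ and its Hessian has norm at most $M$, then $|\nabla\varphi|^2\le2M\varphi$. This is Glaeser's inequality [9]. It follows by minimizing the Taylor bound for $\varphi(y+h)$ over $h$.

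**(H)** Let smooth functions $\theta_j$ vanish on a closed submanifold $I$, and let $Q$ be compact. Suppose that their differentials have rank $\operatorname{codim}I$ at each point of $Q\cap I$, and that they have no common zero in $Q\setminus I$. Then, near $Q$, every smooth function vanishing on $I$ is a combination of the $\theta_j$ with smooth coefficients. This follows from Hadamard's lemma and a partition of unity.

### 3.3. Three facts from algebra

**(D)** There is a nonzero real polynomial in the coefficients of $p$, the discriminant, that vanishes exactly at the singular $p$, also for complex coefficients [6, Chapter 13]. If $m\ge2$, a nonsingular $p$ is irreducible over $\mathbb C$, because two factors would have a common projective zero.

**(Z)** Let $y_0$ be a real zero of a real polynomial $p$ with $\nabla p(y_0)\ne0$. Let $\pi$ be the irreducible complex factor of $p$ vanishing at $y_0$. Then a polynomial that vanishes on the real zeros of $p$ near $y_0$ is divisible by $\pi$. Indeed, by the implicit function theorem and the identity theorem, it vanishes on an open piece of the irreducible variety $\{\pi=0\}$.

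**(K)** A proper ideal $\mathfrak m$ of a Noetherian domain satisfies $\bigcap_k\mathfrak m^k=\{0\}$ (Krull; [1, Corollary 10.18]).

## 4. Scalarization in a Finite-Dimensional Space

We keep the setting of Section 3.1. Our functionals are indexed by pairs $\omega=(y,w)$ in the compact set $T:=B\times\{w\in\mathbb R^m:|w|\le1\}$. Put
$$\zeta(x,\omega):=\bigl(g(x,y),\ \nabla_yg(x,y)-w\bigr)\in\mathbb R^{1+m}.$$
The zero set $I$ of $\zeta$ in $\Omega\times\mathbb R^{2m}$ consists of the triples with $y\in\partial D(x)$ and $w=\nu(x,y)$. The differential of $\zeta$ has rank $m+1$ there, so $I$ is a closed submanifold of codimension $m+1$.

Let $\mathcal A$ be the algebra of *finite* sums $\sum_ia_i(x)b_i(\omega)$ with smooth $a_i,b_i$. If $\phi\in\mathcal A$, all the functions $\phi(\cdot,\omega)$ lie in one finite-dimensional space. The next lemma is where the complex part of (A2) is needed.

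**Lemma 4.1.** *For all $\Lambda,\varepsilon>0$ there is $\phi\in\mathcal A$ such that, on $X\times T$,*
$$\phi=\Lambda g+\langle\zeta,(\tau\operatorname{Id}+R)\zeta\rangle,\tag{3}$$
*where $R(x,\omega)$ is a symmetric matrix of norm at most $\varepsilon$ that is $\varepsilon$-Lipschitz in $x$.*

*Proof.* By Hilbert's Nullstellensatz, a power of $\Delta$ lies in the ideal generated by $P$ and the $\partial_{y_i}P$. Dividing by that power gives $Q_0\in\mathcal A$ and $Q\in\mathcal A^m$ with
$$Q_0P+\langle Q,\nabla_yP\rangle=1.$$
Put $\Phi:=P\langle Q,w\rangle\in\mathcal A$, and write $P=\mu g$ as before. On $I$ we have $P=0$ and $\nabla_yP=\mu w$, hence $\mu\langle Q,w\rangle=1$. Therefore
$$g-\Phi=g\,\bigl(1-\mu\langle Q,w\rangle\bigr)\tag{4}$$
is a product of two smooth functions vanishing on $I$.

Next consider the polynomials
$$P,\qquad |w|^2-1,\qquad w_i\partial_{y_j}P-w_j\partial_{y_i}P\quad(i<j).$$
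They vanish on $I$. At a point of $I$, the last two groups have rank $m$ in the variable $w$, while $P$ is independent of $w$ and $\nabla_yP\ne0$. So their differentials have rank $m+1$, and they have no other common zeros in a neighborhood $O$ of $I$.

Add finitely many bump functions of the form $a(x)b(\omega)$, supported off $I$, whose sum is positive on $(X\times T)\setminus O$. We obtain functions $\theta_1,\dots,\theta_J\in\mathcal A$ to which (H) applies on $X\times T$. By (H) and (4), near this set
$$\Lambda g+\tau|\zeta|^2=\Lambda\Phi+\sum_{i,j}h_{ij}\theta_i\theta_j$$
with smooth $h_{ij}$, which we may take to have compact support.

Approximate the $h_{ij}$ by polynomials $\tilde h_{ij}$ in the $C^1$ norm on a large ball, and set
$$\phi:=\Lambda\Phi+\sum_{i,j}\tilde h_{ij}\theta_i\theta_j\in\mathcal A.$$
By (H), each $\theta_j$ is a fixed smooth combination of the components of $\zeta$. Hence $\sum(\tilde h_{ij}-h_{ij})\theta_i\theta_j=\langle\zeta,R\zeta\rangle$ with $R$ symmetric. The norm and the Lipschitz constant of $R$ tend to zero with the approximation error. ∎

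**Theorem 4.2.** *For every nonsingular algebraic family there is a compact subset $\mathcal L$ of a finite-dimensional space of smooth functions near $X$ such that*
$$s(x,x'):=\max_{\ell\in\mathcal L}\bigl(\ell(x)-\ell(x')\bigr)\approx e(x,x')\qquad(x,x'\in X).$$

*Proof.* Write $\rho:=|x-x'|$. Choose $L\ge1$ so large that (2) holds and, on $X\times T$,
$$|\zeta|\le L,\qquad|\tau|+1\le L,\qquad\rho\le L.$$
We also require that $g(x',\cdot)-g(x,\cdot)$ and its Hessian be bounded by $L\rho$. Apply Lemma 4.1 with $\Lambda:=10L^3$ and $\varepsilon:=1/4$.

The matrix $H:=\tau\operatorname{Id}+R$ is negative definite and $\|H\|\le L$. Thus
$$\phi\le\Lambda g\ \text{ on }X\times T,\qquad\phi=0\ \text{ on }I\cap(X\times T).\tag{5}$$

*Step 1: the basic estimate.* Fix $\omega=(y,w)\in T$. A prime denotes evaluation at $x'$ instead of $x$. Put $\eta:=\eta(x,x')$ and $b:=g'-g+2\eta$, so that $|g'-g|\le b$.

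Applying (G) to the nonnegative function $g(x',\cdot)-g(x,\cdot)+\eta$ gives $|\nabla_yg'-\nabla_yg|^2\le2L\rho b$. Also $|g'-g|^2\le L\rho b$. Hence
$$|\zeta'-\zeta|^2\le3L\rho b.$$
Now expand
$$\langle\zeta',H'\zeta'\rangle-\langle\zeta,H\zeta\rangle=\langle\zeta,(H'-H)\zeta\rangle+2\langle\zeta,H'(\zeta'-\zeta)\rangle+\langle\zeta'-\zeta,H'(\zeta'-\zeta)\rangle.$$
By (2), the first term on the right is at least $\frac34\rho|\zeta|^2-L^3\eta$. The second is at least
$$-2L|\zeta|\sqrt{3L\rho b}\ge-\tfrac12\rho|\zeta|^2-6L^3b.$$
The third is at least $-3L^3b$. Adding $\Lambda(g'-g)=10L^3(b-2\eta)$, we obtain
$$\phi'-\phi\ge\tfrac14\rho|\zeta|^2+L^3b-21L^3\eta.\tag{6}$$

*Step 2: the family.* Choose a finite $\delta/4$-net $y_1,\dots,y_k$ of $B$, and choose $\gamma>0$ with $2\gamma L\le\delta/4$. Let $\mathcal L$ consist of the functions
$$\phi(\cdot,\omega)\quad(\omega\in T),\qquad\ell_i:=g(\cdot,y_i)+\gamma\tau\quad(1\le i\le k).$$
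This is a compact subset of a finite-dimensional space. By (2),
$$\ell_i(x')-\ell_i(x)\ge\gamma\rho-(1+\gamma L)\eta.\tag{7}$$

*Step 3: upper bounds for $s$.* If $e>0$, then (6), (7) and Lemma 3.1 bound $s$ above by a constant multiple of $e$.

Let $e=-t\le0$. Then $\eta=0$ and $\operatorname{sd}(x',\cdot)\ge\operatorname{sd}(x,\cdot)+t$. Put $t_1:=\min\{t,\delta/2\}$. At points with $|\operatorname{sd}(x,y)|\le\delta/2$ we have $b=g'-g\ge t_1$. In particular, $L\rho\ge t_1$. At all other points, $|\zeta|\ge\delta/2$. Therefore (6) and (7) give $s\le-ct_1$ with a fixed $c>0$. Since $t\le\operatorname{diam}B$, we have $t_1\approx t$.

*Step 4: lower bounds for $s$.* Choose $y\in D(x)$ with $\operatorname{sd}(x',y)=-e$.

Suppose $e<\delta$. Then $y\in\partial D(x)$, because $\operatorname{sd}(x',\cdot)$ has no local minimum at a point where its value exceeds $-\delta$. For $\omega=(y,\nu(x,y))$, (5) gives
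$$s\ge\phi(x,\omega)-\phi(x',\omega)\ge-\Lambda\chi(-e)\ge\Lambda e.$$

Suppose $e\ge\delta$. Then $g(x,y)-g(x',y)\ge\delta$. For a net point $y_i$ within $\delta/4$ of $y$, we get $\ell_i(x)-\ell_i(x')\ge\delta/4$. Since $e\le\operatorname{diam}B$, this completes the proof. ∎

## 5. Embedding Theorems

### 5.1. Existence

**Theorem 5.1.** *Let $(D(x))_{x\in X}$ be a nonsingular algebraic family. There are a smooth map $f$ into some $\mathbb R^N$, a closed pointed convex cone $C\subseteq\mathbb R^N$ and $c^0\in\operatorname{int}C$ such that*
$$z_C(f(x),f(x'))\approx e(D(x),D(x'))\qquad(x,x'\in X).$$
*In particular,*

(i) *$D(x)\subseteq D(x')$ if and only if $f(x')-f(x)\in C$;*

(ii) *$D(x)\subseteq\operatorname{int}D(x')$ if and only if $f(x')-f(x)\in\operatorname{int}C$.*

*Proof.* Let $f_1,\dots,f_k$ be a basis of the span of $\mathcal L$ from Theorem 4.2. Let $\mathcal B\subseteq\mathbb R^k$ be the compact set of coefficient vectors of the members of $\mathcal L$. Put
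$$f:=(f_1,\dots,f_k,0),\qquad C:=\{(v,t):\langle\beta,v\rangle+t\ge0\ \text{for all }\beta\in\mathcal B\},\qquad c^0:=(0,1).$$
Then $c^0\in\operatorname{int}C$ and $z_C(f(x),f(x'))=s(x,x')$. Passing to the quotient by $C\cap-C$ makes the cone pointed and does not change $z_C$. ∎

**Corollary 5.2.** *Let $m\ge2$, and let $X\subseteq\mathcal P_d^0$ be a compact set of nonsingular polynomials. Then the conclusions of Theorem 5.1 hold for $(D(p))_{p\in X}$.*

*Proof.* Since $D(p)=D(p/|p|)$, we may assume that $X$ lies in the unit sphere $\Sigma$ of $\mathcal P_d$. Take $r(p,y)=P(p,y)=p(y)$, let $\Delta$ be the discriminant, and let $\Omega:=\mathcal P_d^0\cap\{\Delta\ne0\}$. Then (A1) and (A2) hold.

By (D) and (Z), an element of $\mathcal P_d$ vanishing on $\partial D(p)$ is a constant multiple of $p$. Hence a tangent vector $\xi\perp p$ that vanishes there is zero. Likewise, $D(q)=D(p)$ forces $q=\pm p$, and the signs of the leading forms give $q=p$. This is (A3). ∎

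### 5.2. The obstruction

The next theorem allows any convex cone and assumes no quantitative estimate.

**Theorem 5.3.** *Let $m,d\ge2$, let $B\subseteq\mathbb R^m$ be compact, and let $p_0\in\mathcal P_d$ be singular. Suppose $p_0$ has a zero $y_0\in\operatorname{int}B$ with $\nabla p_0(y_0)\ne0$. Then inclusion between the sets $\{y\in B:p(y)\ge0\}$ has no smooth vectorization on any open neighborhood $U$ of $p_0$ in $\mathcal P_d$.*

*Proof.* Suppose that $(f,C)$ is one. Write $p\sqsubseteq q$ for the inclusion of the corresponding sets. Let $\partial$ denote differentiation in the direction of the constant polynomial $1$.

*Step 1: an affine singular point.* Let $\hat p_0$ be the homogenization of $p_0$, and let $\hat\pi$ be its irreducible factor vanishing at $y_0$. Then $\hat p_0$ has a nonzero critical point on $\{\hat\pi=0\}$. If $\hat p_0$ is irreducible, this is the hypothesis. Otherwise, take a common zero of $\hat\pi$ and the complementary factor.

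A real projective transformation arbitrarily close to the identity moves this point off the hyperplane at infinity. After changing $p_0$ and $y_0$ slightly, we may therefore assume:

$(*)$ The irreducible component of $\{p_0=0\}\subseteq\mathbb C^m$ through $y_0$ contains a point at which $\nabla p_0=0$.

Property $(*)$ is preserved by real rigid motions.

*Step 2: excluding flatness.* The dimension of $E(p):=\operatorname{span}\{\partial^kf(p):k\ge1\}$ is lower semicontinuous and bounded. It is therefore locally constant on a dense open set $G\subseteq U$.

Near $p\in G$, finitely many of these derivatives form a basis of $E$, and their derivatives are smooth combinations of that basis. Uniqueness for linear differential equations gives $E(p+t)=E(p)$ for small $|t|$. Consequently, on some interval around $0$ depending only on $p$,
$$\text{if $\ell$ is linear and $t\mapsto\ell f(p+t)$ has all derivatives zero at $0$, then it is constant.}\tag{8}$$

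*Step 3: tangent polynomials.* For $\omega=(y,w)$ with $y\in\operatorname{int}B$ and $|w|=1$, put
$$Z_\omega:=\{p\in U:p(y)=0,\ \nabla p(y)=\lambda_pw\text{ with }\lambda_p>0\}.$$
Let $\omega_0=(y_0,w_0)$ be such that $p_0\in Z_{\omega_0}$. For a small $\varepsilon>0$, the polynomials $p_0^\pm:=p_0\pm\varepsilon|\cdot-y_0|^2$ also belong to $Z_{\omega_0}$.

There are open neighborhoods $N^-,N^0,N^+\subseteq U$ of $p_0^-,p_0,p_0^+$ such that, for all $\omega$ near $\omega_0$,
$$p^-/\lambda_{p^-}\le p/\lambda_p\le p^+/\lambda_{p^+}\ \text{ on }B\qquad(p^\pm\in N^\pm\cap Z_\omega,\ p\in N^0\cap Z_\omega).\tag{9}$$
Indeed, each of the two differences vanishes together with its gradient at $y$, and its Hessian is close to $(2\varepsilon/\lambda_{p_0})\operatorname{Id}$ on the convex hull of $B$.

For each sign, the set of $\omega$ with $G\cap N^\pm\cap Z_\omega\ne\emptyset$ is open and dense near $\omega_0$. To see this, note that adding a small affine function moves an element of $Z_\omega$ into $Z_{\omega'}$ for any nearby $\omega'$. Note also that a polynomial close to an element of $Z_\omega$ belongs to $Z_{\omega'}$ for some nearby $\omega'$.

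Choose $\omega_1$ in both of these sets, so close to $\omega_0$ that a rigid motion of $p_0$ gives a polynomial $p_1\in N^0\cap Z_{\omega_1}$. Let $O$ be a small relatively open piece of the real zero set of $p_1$ around the base point of $\omega_1$. For each $y\in O$ and $\omega=(y,\nabla p_1(y)/|\nabla p_1(y)|)$, there then exist $p^\pm\in G\cap N^\pm\cap Z_\omega$, and (9) holds.

*Step 4: a supporting functional.* Fix such $y$, $\omega$ and $p^\pm$, and write $\lambda^\pm:=\lambda_{p^\pm}$. Choose $t_0>0$ such that the segments $\{p^\pm+t\lambda^\pm:|t|\le t_0\}$ lie in $U$ and (8) applies on them. Put
$$W:=\{p\in U:\ p^--t_0\lambda^-\sqsubseteq p\sqsubseteq p^++t_0\lambda^+\}.$$
By (9), $W$ contains both segments. Let $E$ be the span of $f(W)-f(W)$. Let $C_W\subseteq C\cap E$ be the convex cone generated by the vectors $f(q)-f(p)$ with $p\sqsubseteq q$ in $W$.

For small $t>0$ we have $p^-+t\not\sqsubseteq p^+$, as the points $y-\theta w$ with small $\theta>0$ show. Hence $f(p^+)-f(p^-+t)\notin C_W$. So some linear functional of norm one on $E$ is nonpositive at this vector and nonnegative on $C_W$. Let $\ell$ be a cluster point of these functionals as $t\downarrow0$, extended to $\mathbb R^N$.

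Then $\ell f$ is monotone and nonconstant on $W$, and $\ell f(p^-)=\ell f(p^+)$. In particular,
$$\ell f(p^--t_0\lambda^-)<\ell f(p^++t_0\lambda^+).\tag{10}$$

*Step 5: its leading term.* For $p=p^\pm$ or $p\in N^0\cap Z_\omega$, and small $|t|$, put
$$\psi_p(t):=\ell f(p+t\lambda_p)-\ell f(p^-).$$
These functions are nondecreasing. By (9), they satisfy $\psi_{p^-}\le\psi_p\le\psi_{p^+}$ and vanish at $0$.

By (8) and (10), at least one of $\psi_{p^\pm}$ vanishes to finite order. Let $j$ be the smaller order. Monotonicity forces $j$ to be odd. The nonnegative function $\psi_{p^+}-\psi_{p^-}$ therefore has no term of order $j$. Thus all the $\psi_p$ have the same leading term $\alpha t^j$ with $\alpha>0$. In other words,
$$\lambda_p^j\,\ell\bigl(\partial^jf(p)\bigr)=j!\,\alpha\qquad(p\in N^0\cap Z_\omega).$$

Define the affine function $q_y(z):=\langle\nabla p_1(y),z-y\rangle$. For small $|u|$, the polynomial $p_1+uq_y$ belongs to $N^0\cap Z_\omega$, and its $\lambda$ is $(1+u)\lambda_{p_1}$. Rescaling $\ell$ gives a linear functional $\ell_y$ with
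$$\ell_y\bigl(\partial^jf(p_1+uq_y)\bigr)=(1+u)^{-j}.\tag{11}$$

*Step 6: passing to the complex singular point.* By Baire's theorem, one value of $j$ occurs for all $y$ in a set $O'$ that is dense in a nonempty open part of $O$. Comparing Taylor coefficients in (11) gives
$$\ell_y(A_k(y))=\gamma_k:=\binom{-j}{k}\ne0\qquad(y\in O',\ k\ge0),\tag{12}$$
where
$$A_k(y):=\tfrac1{k!}\,D^k(\partial^jf)(p_1)[q_y,\dots,q_y].$$
The $N$ entries of $A_k$ are polynomials in $y$.

Let $\pi$ be the irreducible factor of $p_1$ that vanishes on $O$. By $(*)$, there is $y_*\in\mathbb C^m$ with $\pi(y_*)=0$ and $\nabla p_1(y_*)=0$. Let $\mathfrak m$ be the maximal ideal of $y_*$ in the domain $\mathcal R:=\mathbb C[y]/(\pi)$. All coefficients of $q_y$ lie in $\mathfrak m$. Hence all entries of $A_k$ lie in $\mathfrak m^k$.

Over the fraction field of $\mathcal R$, choose a basis $A_{k_1},\dots,A_{k_r}$ of the span of all the $A_k$. We have $r\ge1$ by (12). Choose a nonzero $r\times r$ minor $\beta\in\mathcal R$ of these vectors. By Cramer's rule, for every $k$,
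$$\beta A_k=\sum_{i=1}^r\beta_{k,i}A_{k_i}\qquad\text{with }\beta_{k,i}\in\mathfrak m^k.$$
Evaluate at $y\in O'$ and apply $\ell_y$. This gives $\gamma_k\beta=\sum_i\gamma_{k_i}\beta_{k,i}$ on $O'$, and hence in $\mathcal R$ by (Z). Thus $\beta\in\mathfrak m^k$ for all $k$, which contradicts (K). ∎

### 5.3. The characterization

**Theorem 5.4.** *Let $m\ge2$ and $p_0\in\mathcal P_d^0$. The following are equivalent.*

(i) *Inclusion between the sets $D(p)$ has a smooth vectorization on some neighborhood of $p_0$ in $\mathcal P_d$.*

(ii) *The polynomial $p_0$ is nonsingular.*

*Proof.* If (ii) holds, apply Corollary 5.2 to a small closed ball around $p_0$. If (ii) fails, apply Theorem 5.3 with a ball $B$ whose interior contains $D(p)$ for all $p$ near $p_0$. ∎

**Example 5.5.** Every element of $\mathcal P_2^0$ is nonsingular. So inclusion has a smooth vectorization on every compact family of nondegenerate ellipsoids.

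Among plane quartics, a smooth vectorization exists near $1-y_1^4-y_2^4$. None exists near $1-(y_1^2+y_2^2)^2$, although this polynomial defines the unit disc.

## 6. Conclusions for Set Relations

### 6.1. Ellipsoids

For $b\in\mathbb R^m$ and a positive definite matrix $S$, let $V_{b,S}:=\{b+S^{1/2}u:|u|\le1\}$. Such values arise from ellipsoidal uncertainty in multiobjective problems.

**Theorem 6.1.** *Let $m\ge2$, let $K\subseteq\mathbb R^m$ be a pointed polyhedral cone, and let $k^0\in\operatorname{int}K$. Let $X$ be a compact set of pairs $x=(b,S)$ with $S$ positive definite. Then $\curlyeqprec$ has a smooth vectorization $(f,C)$ on $(V_x)_{x\in X}$, with $C$ closed and pointed, such that for some $c^0\in\operatorname{int}C$*
$$z_C(f(x),f(x'))\approx z_K(V_x,V_{x'}).$$
*The same holds for $\preccurlyeq$, with $\preccurlyeq$ in place of $\curlyeqprec$ in the definition of $z_K$.*

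*Proof.* By (1), it suffices to treat $\curlyeqprec$. Let $w_1,\dots,w_J$ generate the dual cone $K^*$, with $\langle w_i,k^0\rangle=1$, and let $W$ be their convex hull. With the support function $h_x(w)=\langle b,w\rangle+\sqrt{w^TSw}$, we have
$$z_K(V_x,V_{x'})=\max_W(h_x-h_{x'}).$$

Translate all ellipsoids by a large multiple of $k^0$. Then $X$ lies in the open set $\Omega$ of pairs with $S$ positive definite and $h_x>0$ on $W$. For $v\in\mathbb R^J$ put
$$w(v):=\sum_iv_i^2w_i,\qquad r(x,v):=1-h_x(w(v)),\qquad D(x):=\{r(x,\cdot)\ge0\}.$$
The function $h_x(w(v))$ is homogeneous of degree two, and it is positive and smooth for $v\ne0$. This gives (A1).

For (A2), write $w=w(v)$ and $\sigma:=1-\langle b,w\rangle$, and take $P:=\sigma^2-w^TSw$. At a complex solution of $P=0$, $\nabla_vP=0$, we have
$$v_i\,w_i^T(\sigma b+Sw)=0\qquad\text{for all }i.$$
Multiplying by $v_i$ and summing gives $\sigma(1-\sigma)+\sigma^2=0$. Hence $\sigma=0$, and therefore $w\ne0$.

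It follows that $w$ is a nonzero vector in the complex span of $\{w_i:v_i\ne0\}$ that is $S$-orthogonal to this span. So the Gram determinant of $S$ on a basis of the span, chosen among the $w_i$, is zero. Let $\Delta$ be the product of these Gram determinants over all nonempty subsets of the generators. It is positive for real positive definite $S$, so (A2) holds.

For (A3), take $\Sigma=\Omega$. If $\partial_\xi P=0$ on $\partial D(x)$, then $\partial_\xi h_x=0$ on $K^*$. This cone has nonempty interior, so by analyticity $\partial_\xi h_x=0$ on $\mathbb R^m\setminus\{0\}$. Taking odd and even parts gives $\xi=0$. The same argument shows that $D(x)$ determines $x$.

Finally, the gauges $G_x(v):=\sqrt{h_x(w(v))}$, $x\in X$, are uniformly Lipschitz and satisfy $G_x(v)\approx|v|$. The Lipschitz bound and radial projection onto $\partial D(x)$ give $-\operatorname{sd}(x,v)\approx G_x(v)-1$. Consequently,
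$$e(D(x'),D(x))\approx\max_W\sqrt{h_x/h_{x'}}-1\approx z_K(V_x,V_{x'}).$$
Apply Theorem 5.1 and replace $f$ by $-f$. ∎

**Remark 6.2.** Let $\kappa$ be the constant in Theorem 6.1. For $q\ge0$,
$$f(x)+\kappa qc^0\le_Cf(x')\ \Longrightarrow\ V_x+qk^0\curlyeqprec V_{x'}\ \Longrightarrow\ f(x)+\kappa^{-1}qc^0\le_Cf(x').$$
On such a family, the orders underlying the minimal element theorems of [10] thus lie between two finite-dimensional vector orders of the same type. Minimal and weakly minimal solutions agree with those of the vector problem. Approximate solutions correspond up to the factor $\kappa$.

### 6.2. Algebraic Pareto fronts

Let $K=\mathbb R^m_+$ with $m\ge2$. Let $\mathcal P_d^+$ be the open set of those $p\in\mathcal P_d$ such that

* $p(0)>0$;
* the part of degree $d$ is negative on $K\setminus\{0\}$;
* all first partial derivatives of $p$ are negative at its zeros in $K$.

Put $V(p):=\{y\in K:p(y)\ge0\}$. This compact set need not be convex, and its Pareto maximal points are the zeros of $p$ in $K$.

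Call $p$ *generic* if its restriction to every nonzero coordinate subspace, including $\mathbb R^m$ itself, is nonsingular. By (D), the generic polynomials form a dense open set.

**Corollary 6.3.** *The relation $\curlyeqprec$ has a smooth vectorization on $(V(p))_{p\in X}$ for every compact set $X\subseteq\mathcal P_d^+$ of generic polynomials. It has none on any neighborhood of a singular $p_0\in\mathcal P_d^+$.*

*Proof.* Along a $K$-increasing segment in $K$, the polynomial $p$ has negative derivative at each of its zeros. Hence $(V(p)-K)\cap K=V(p)$, and $\curlyeqprec$ is inclusion on these sets. The second assertion now follows from Theorem 5.3 with $B=[0,R]^m$ and $R$ large.

For the first assertion, take $r(p,v)=P(p,v)=p(v_1^2,\dots,v_m^2)$. Then $D(p)\subseteq D(q)$ if and only if $V(p)\subseteq V(q)$, and (A1) holds. A complex solution of $P=0$, $\nabla_vP=0$ gives either $p(0)=0$ or a singular point of the restriction of $p$ to the coordinates with $v_i\ne0$. So (A2) holds with $\Delta$ equal to $p(0)$ times the product of the discriminants of the restrictions, and with $\Omega=\mathcal P_d^+\cap\{\Delta\ne0\}$. After normalizing $|p|=1$, (A3) follows as in Corollary 5.2. ∎

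The corollary leaves open the case in which $p_0$ is nonsingular but a proper coordinate restriction is singular.

### 6.3. Smooth convex values

In Theorem 6.1, ellipsoids cannot be replaced by smooth strongly convex bodies, even if $f$ is allowed to be discontinuous.

**Proposition 6.4.** *Let $K=\mathbb R^2_+$. There is a $C^\infty$ family, parametrized by $[0,1]^2$, of plane convex bodies with smooth boundaries of positive curvature on which $\curlyeqprec$ has no vectorization.*

*Proof.* Let $\varphi$ be a smooth function that is constant on $[0,\frac12]$ and strictly increasing on $(-\infty,0]$ and on $[\frac12,\infty)$. Let $\chi_0$ be a smooth cutoff, supported in $(-\pi,\pi)$ and equal to $1$ on $[0,\pi/2]$. For small $\varepsilon>0$,
$$h_{t,u}(\vartheta):=1+u+\varepsilon\chi_0(\vartheta)\varphi(t-\vartheta)$$
satisfies $h+h''>0$. So it is the support function, in the angle $\vartheta$, of a body $V_{t,u}$ of the required kind.

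The relation $\curlyeqprec$ compares these functions on $[0,\pi/2]$. The bodies increase in $t$ and in $u$. For $t<\frac12$ and $u<1$:

(a) $V_{t,u'}\curlyeqprec V_{t+1/2,u}$ fails for every $u'>u$, as the angle $\vartheta=t$ shows.

(b) If $t'>t+\frac12$, then $V_{t,u_0}\curlyeqprec V_{t',u}$ for some $u_0>u$.

Suppose $(f,C)$ is a vectorization in $\mathbb R^N$. Fix $0\le t_0<\dots<t_{N+1}<\frac12$, and put $\gamma_i:=f(t_i,\cdot)$. We first find $u<1$ such that, for all $i$, all $u_0>u$ and all $M>0$, there is $u'>u$ with
$$M\bigl(\gamma_i(u')-\gamma_i(u)\bigr)\le_C\gamma_i(u_0)-\gamma_i(u).\tag{13}$$

Choose an open interval that minimizes the sum of the dimensions of the spaces $E_i$ spanned by the increments of $\gamma_i$ on it. Let $C_i\subseteq C$ be the convex cone generated by the forward increments. Let $\mathcal M_i$ be the compact set of unit functionals on $E_i$ that are nonnegative on $C_i$. By minimality, each $\ell\in\mathcal M_i$ is strictly increasing along $\gamma_i$ on this interval.

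Finitely many members of $\mathcal M_i$ span all the others. Hence, outside a countable set of points, the functions $\ell\gamma_i$, $\ell\in\mathcal M_i$, are equicontinuous. Choose $u$ outside these countable sets for all $i$. For $u'$ close to $u$, every $\ell\in\mathcal M_i$ is positive on the right side of (13) minus the left side, where we may assume that $u_0$ lies in the interval. By separation, this difference belongs to $C_i$, which proves (13).

Now write $f(t):=f(t,u)$, and put
$$F_i:=\operatorname{span}\{f(t)-f(t_i):t_i\le t\le t_i+\tfrac12\},\qquad v_i:=f(t_i+\tfrac12)-f(t_i).$$
Each generator of $F_i$ lies between $0$ and $v_i$. So every element of $F_i$ is $\le_CMv_i$ for some $M>0$.

If $f(t')-f(t_i)\in F_i$ for some $t'>t_i+\frac12$, then (b) and (13) give $f(t_i,u')\le_Cf(t_i+\frac12,u)$ for some $u'>u$. This contradicts (a). Consequently, the vector
$$a_i:=f(t_{i+1}+\tfrac12)-f(\tfrac12)$$
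is not in $F_i$, whereas $a_0,\dots,a_{i-1}\in F_i$. Thus $a_0,\dots,a_N$ are linearly independent in $\mathbb R^N$, a contradiction. ∎
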